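# A Direct Proof of Convergence for Iterative Hard Thresholding Variants under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

The $\mathrm{IHT}_{k,\tilde k}$ algorithms keep the $k$ largest entries of a gradient step, together with $\tilde k$ further entries chosen by any rule. Haddock, Needell, Zaeemzadeh and Rahnavard bounded their error, for arbitrary signals and noise, when the non-symmetric restricted isometry constant satisfies $\beta_{3k+2\tilde k}<1/8$. We give a short, self-contained proof of their bound under the same hypothesis. The proof is a single recursion on the distance to the signal, and it needs no separate estimate for the action of the measurement matrix on non-sparse vectors. It also lowers the two approximation constants from $5$ and $4$ to $2$ and $1/2$.

## I. Introduction

A basic task in compressed sensing is to reconstruct a nearly sparse signal $x$ from a small number of noisy measurements $y=Ax+e$. *Iterative hard thresholding* (IHT) [1] does so by alternating gradient steps with truncation to the $k$ largest entries. In the *asynchronous parallel* methods of [2, 3], each processor also keeps entries suggested by the other processors. To model this, the authors of [4] introduced the $\mathrm{IHT}_{k,\tilde k}$ algorithms, which keep $\tilde k$ extra entries. Their main theorem [4, Theorem 1] states that if $\beta_{3k+2\tilde k}<1/8$, then the iterates started at zero satisfy

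$$\|x-x^{(n)}\|\le 2^{-n}\|x^k\|+5\|x-x^k\|+\frac{4}{\sqrt k}\|x-x^k\|_1+4\|e\|, \tag{1}$$

where $x^k$ is a best $k$-sparse approximation of $x$.

The proofs in [1, 4] have three stages. The first treats $A(x-x^k)$ as additional noise and shows that the iterates approach $x^k$. The second bounds this noise using the inequality $\|Az\|\le\|z\|+\|z\|_1/\sqrt k$ of Needell and Tropp [5, Proposition 3.5 and Lemma 6.1]. That inequality has its own proof, which sorts $z$ into blocks, compares each block with the preceding one, and sums. The third stage passes from $x^k$ back to $x$.

The simplest earlier analysis we know is Foucart's treatment of standard IHT [6]; see also [7, Section 6.3]. It shortens the first stage by expanding a square, but the other two stages are still needed to reach a bound of the form (1). Recently, Chen and Maleki [8, Theorem 2.1] used a recursion on $\|x-x^{(n)}\|$ itself for IHT with general gradient maps. It costs $3\|x-x^k\|$ per step, and assumes an estimate on the gradient that must be verified separately.

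In this paper, we prove (1) in one stage. We expand the square around $x$ rather than $x^k$, and move the matrix $I-A^TA$ onto the sparse vector $x^k-x^{(n)}$. The resulting vector is small on every small index set. This one fact gives both the contraction and the $\ell_1$ term, so the auxiliary noise vector, the block decomposition and the passage back to $x$ all disappear.

The individual tools are known. Expanding the square, and applying one eigenvalue bound on a union of supports, are taken from [6, 7]. Splitting a vector into its $k$ largest entries and a uniformly small remainder is a standard device, dual to the block decomposition. It appears in sparse recovery as the short-flat decomposition of [9]. Our contribution is to combine these tools into a single estimate.

## II. Notation

Let $A\in\mathbb R^{m\times N}$, $x\in\mathbb R^N$, $e\in\mathbb R^m$ and $y=Ax+e$, and fix integers $1\le k\le N$ and $\tilde k\ge0$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The vector $a_\Lambda$ agrees with $a$ on the index set $\Lambda$ and vanishes elsewhere. We write $\mathrm{supp}_k(a)$ for the positions of $k$ entries of $a$ of largest magnitude, with ties broken arbitrarily. Put $\Gamma^k=\mathrm{supp}_k(x)$ and $x^k=x_{\Gamma^k}$.

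An $\mathrm{IHT}_{k,\tilde k}$ algorithm starts from $x^{(0)}=0$ and $\Gamma^{(0)}=\emptyset$. For $n\ge1$ it computes

$$b^{(n)}=x^{(n-1)}+A^T(y-Ax^{(n-1)}),\qquad \Gamma^{(n)}=\Gamma^{(n)}_k\cup\Gamma^{(n)}_{\tilde k},\qquad x^{(n)}=b^{(n)}_{\Gamma^{(n)}}.$$

Here $\Gamma^{(n)}_k=\mathrm{supp}_k(b^{(n)})$ is the greedy set, and $\Gamma^{(n)}_{\tilde k}$ consists of at most $\tilde k$ indices outside it, chosen by any rule.

The matrix $A$ has the *non-symmetric restricted isometry property* of order $q$, with constant $\beta_q$, if

$$(1-\beta_q)\|z\|^2\le\|Az\|^2\le\|z\|^2\quad\text{for every $q$-sparse } z.$$

Throughout, $\beta=\beta_{3k+2\tilde k}$ and $M=I-A^TA$. The property of order $3k+2\tilde k$ says that every principal submatrix of the symmetric matrix $M$ with at most that many rows has its eigenvalues in $[0,\beta]$. Taking the submatrix indexed by $\Lambda\cup\mathrm{supp}(z)$ gives

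$$\|(Mz)_\Lambda\|\le\beta\|z\|\qquad\text{whenever } |\Lambda\cup\mathrm{supp}(z)|\le 3k+2\tilde k. \tag{2}$$

## III. Main Result

The following theorem has the same hypotheses as [4, Theorem 1]. Since $4\beta<1/2$, it implies (1).

**Theorem 1.** *Let $A$ have the non-symmetric restricted isometry property with $\beta=\beta_{3k+2\tilde k}<1/8$. For all $x$, $e$ and $n\ge0$, and for any choice of the extra indices, the $\mathrm{IHT}_{k,\tilde k}$ iterates satisfy*

$$\|x-x^{(n)}\|\le 2^{-n}\|x^k\|+2\|x-x^k\|+\frac{4\beta}{\sqrt k}\|x-x^k\|_1+4\|e\|.$$

*Proof.* Write $h^{(n)}=x-x^{(n)}$ for the error and $t=x-x^k$ for the tail. Fix $n\ge1$, and set

$$r=x^k-x^{(n)}=h^{(n)}-t,\qquad w=Mr.$$

The vector $r$ is supported in $\Gamma^k\cup\Gamma^{(n)}$, which has at most $2k+\tilde k$ elements.

Since $x^{(n)}$ keeps at least the $k$ largest entries of $b^{(n)}$, we have $\|b^{(n)}-x^{(n)}\|\le\|b^{(n)}-x^k\|$. Equivalently, $\|h^{(n)}-(x-b^{(n)})\|\le\|t-(x-b^{(n)})\|$. Squaring, and using $x-b^{(n)}=Mh^{(n-1)}-A^Te$, we obtain

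$$\|h^{(n)}\|^2-\|t\|^2\le 2\langle x-b^{(n)},r\rangle=2\langle h^{(n-1)},w\rangle-2\langle e,Ar\rangle. \tag{3}$$

Let $S=\Gamma^k\cup\Gamma^{(n-1)}\cup\Gamma^{(n)}$ and $L=\mathrm{supp}_k(w)$. By (2), both $\|w_S\|$ and $\|w_L\|$ are at most $\beta\|r\|$. For $i\notin S\cup L$ we have $h^{(n-1)}_i=t_i$ and $|w_i|\le\|w_L\|/\sqrt k$. Summing $|h^{(n-1)}_iw_i|$ over $S$, over $L$ and over the remaining indices therefore gives

$$\langle h^{(n-1)},w\rangle\le\beta\|r\|\Big(2\|h^{(n-1)}\|+\frac{\|t\|_1}{\sqrt k}\Big).$$

Insert this in (3), use $\|Ar\|\le\|r\|\le\|h^{(n)}\|+\|t\|$, and cancel the factor $\|h^{(n)}\|+\|t\|$. The result, which is trivial if that factor is zero, is

$$\|h^{(n)}\|\le4\beta\|h^{(n-1)}\|+D,\qquad D=\|t\|+\frac{2\beta}{\sqrt k}\|t\|_1+2\|e\|. \tag{4}$$

As $4\beta<1/2$, we have $\|h^{(n)}\|-2D\le\frac12(\|h^{(n-1)}\|-2D)$. Moreover, $\|h^{(0)}\|-2D\le\|x\|-\|t\|\le\|x^k\|$. Hence $\|h^{(n)}\|\le2^{-n}\|x^k\|+2D$ for all $n\ge0$. ☐

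This completes the proof of the main theorem. In [4], a second calculation treats a special case in which the extra indices reduce the error bound. Because (4) tracks the distance to $x$, the vector $x^k$ may be replaced by a different approximation in each iteration, and the calculation need not be repeated.

**Theorem 2.** *Assume the hypotheses of Theorem 1. For each $j\ge1$, let $\Lambda_j$ be any set of $k$ indices, and put $\tilde x^{(j)}=x_{\Lambda_j\cup\Gamma^{(j)}_{\tilde k}}$. Then*

$$\|x-x^{(n)}\|\le2^{-n}\|x\|+\sum_{j=1}^n2^{j-n}\Big(\|x-\tilde x^{(j)}\|+\frac{2\beta}{\sqrt k}\|x-\tilde x^{(j)}\|_1\Big)+4\|e\|. \tag{5}$$

*Suppose further that $x$ has exactly $s\ge k$ nonzero entries, all of the same magnitude, and that the extra indices are random. Let $p\in[0,1]$, and assume that in every iteration $j$, conditionally on $\Gamma^{(j)}_k$, each index of $\mathrm{supp}(x)\setminus\Gamma^{(j)}_k$ is selected with probability at least $p\tilde k/s$. Then*

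$$\mathbb E\|x-x^{(n)}\|\le2^{-n}\|x\|+\Big(2+\frac{4\beta}{\sqrt k}\Big)\alpha\|x\|_1+4\|e\|,\qquad \alpha=\frac{s-k}{s}\cdot\frac{s-p\tilde k}{s}. \tag{6}$$

*Proof.* Fix $j$, and abbreviate $b=b^{(j)}$, $G=\Gamma^{(j)}_k$ and $T=\Gamma^{(j)}_{\tilde k}$. Since $G$ is the greedy set and is disjoint from $T$,

$$\|b_{\Lambda_j\cup T}\|^2\le\|b_G\|^2+\|b_T\|^2=\|b_{G\cup T}\|^2.$$

Thus $\|b-x^{(j)}\|\le\|b-b_{\Lambda_j\cup T}\|\le\|b-\tilde x^{(j)}\|$. Also, $\tilde x^{(j)}$ is supported in $\Lambda_j\cup\Gamma^{(j)}$. This comparison and this support condition are the only properties of $x^k$ used to derive (4), with $\Lambda_j$ now in place of $\Gamma^k$. So (4) holds in iteration $j$ with $t=x-\tilde x^{(j)}$, and iterating it gives (5).

For (6), use a fixed rule to choose $\Lambda_j$, as a function of $G$, among the $k$-element subsets of $\mathrm{supp}(x)$ that contain $G\cap\mathrm{supp}(x)$. The $s-k$ indices of $\mathrm{supp}(x)\setminus\Lambda_j$ lie outside $G$, so each is missed by $T$ with conditional probability at most $1-p\tilde k/s$. Each carries an entry of magnitude $\|x\|_1/s$. Therefore

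$$\mathbb E\|x-\tilde x^{(j)}\|\le\mathbb E\|x-\tilde x^{(j)}\|_1\le\alpha\|x\|_1.$$

Taking expectations in (5) and using $\sum_{j=1}^n2^{j-n}\le2$ proves (6). ☐

Inequality (6) is the closed-form bound of [4, Theorem 2], with smaller constants. Its probabilistic hypothesis is our precise reading of the uniform selection assumed there. That assumption can also be read unconditionally, as $\mathbb P(i\in\Gamma^{(j)}_{\tilde k})=p\tilde k/s$ for all $j$ and all $i\in\mathrm{supp}(x)$. The same count then proves (6) with $\Lambda_j=\Gamma^k$.

Theorem 2 of [4] also states an intermediate bound involving the expected norms of $x-\tilde x^{(n)}$ in the last iteration only. This follows from (5) with $\Lambda_j=\Gamma^k$ when the sets $\Gamma^{(j)}_{\tilde k}$ are identically distributed. We do not claim it otherwise.

## IV. Conclusions

We have proved the main convergence theorem for the $\mathrm{IHT}_{k,\tilde k}$ algorithms under its original hypothesis $\beta_{3k+2\tilde k}<1/8$, with the same rate and noise constant and with smaller approximation constants. The proof expands one square and estimates one inner product, and its only restricted isometry estimates are (2) and the defining upper bound. The case $\tilde k=0$ gives the error bound of [1] for standard IHT. The same recursion also gives the improved bound for signals of constant magnitude under the selection model of Theorem 2.
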